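# Bundle method with tilted tangents: the deterministic accuracy threshold for ε′-convex minimization with inexact data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of locally $\varepsilon'$-convex functions with a bounded level set. Subgradients have error at most $\varepsilon$, and the error in the values is bounded and varies at rate at most $\varepsilon''$. We tilt the cutting planes of Noll's bundle method and prove that its accumulation points are then critical up to a radius of at most $\sqrt{\varepsilon^2+\varepsilon''^2}+\varepsilon'/2$. A variant which knows the error levels and limits its step length attains an explicit radius $R_*$, which is no larger and never exceeds $2\varepsilon+\varepsilon'$. For Lipschitz functions, every radius above $R_*$ is reached in the sense of Goldstein with a number of oracle calls independent of the dimension. If $\varepsilon'>0$, and if the bounds on the Lipschitz constant, initial gap and value error are large enough, then every radius below $R_*$ costs any deterministic method exponentially many calls.

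## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, and suppose that the program

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

has to be solved with an oracle whose subgradients are wrong by up to $\varepsilon$ and whose values carry a bounded error. One then looks for points $\bar x$ with $\operatorname{dist}(0,\partial f(\bar x))\le r$, where $\partial f$ denotes the Clarke subdifferential. We ask how small the radius $r$ can be made.

Noll [16, Theorems 1 and 2] gave an answer for a bundle method with down-shifted tangents. He assumes a bounded level set, $\varepsilon'$-convexity of $f$, and an axiom which limits the growth rate of the value error to $\varepsilon''$. His accumulation points are critical up to the radius

$$\widetilde\varepsilon=\varepsilon+\frac{\varepsilon+\varepsilon'+\varepsilon''}{\widetilde\gamma-\gamma}\ \ge\ 2\varepsilon+\varepsilon'+\varepsilon'', \tag{2}$$

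where $0<\gamma<\widetilde\gamma<1$ are parameters of the method.

We change the slope of his cutting planes. Under the same hypotheses, and without knowledge of the error levels, this replaces (2) by

$$R_1=\max_{0\le\alpha\le\pi/2}\big(\varepsilon\sin\alpha+\varepsilon'\sin\alpha\cos\alpha+\varepsilon''\cos\alpha\big)\ \le\ \sqrt{\varepsilon^2+\varepsilon''^2}+\frac{\varepsilon'}2 \tag{3}$$

(Theorem 1). If $\varepsilon+\varepsilon'$ is known and the steps stay within balls on which $f$ is $\varepsilon'$-convex, the function values can be given a weight $\mu\in[0,1]$. This leads to radii $R_\mu$ (Theorem 2). The choice $\mu=0$ gives $2\varepsilon+\varepsilon'$ and dispenses with Noll's axiom.

The number $R_*=\min_\mu R_\mu$ is the exact threshold for deterministic methods. For Lipschitz functions, every larger radius is attained in the sense of Goldstein at a cost independent of $n$ (Theorem 3). For $\varepsilon'>0$ and sufficiently large bounds on the remaining data, every smaller radius has a cost exponential in $n$ (Theorem 4). We have $R_*=R_1$ whenever $\varepsilon''\le\varepsilon$, and in particular for exact values.

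Inexact convex bundle methods are treated in [13, 17]. Hertlein and Ulbrich [10] obtain approximate stationarity for a non-convex method in Hilbert space. Hare, Sagastizábal and Solodov [9] modify the slopes through a quadratic convexification. Their radius is governed by the subgradient error, but they assume that the convexification parameters generated during the run remain bounded. We need no such assumption. Other approaches to persistent errors include subgradient methods for semialgebraic functions [2] and gradient sampling [1].

Our tilt is a truncated form of the correction which Hare and Planiden [8] use for convex functions with exact values. What is new is the sharp estimate of its effect in Proposition 1. The remaining architecture is that of [16], and null steps are counted as in Kiwiel [12].

With exact oracles, dimension-free bounds for Goldstein stationarity are known for randomized methods [21]. Kong and Lewis [14] give deterministic ones, using directional subgradients and a different measure of non-convexity. For general Lipschitz functions no deterministic dimension-free bound exists [11, 19]. Exponential lower bounds at small radii are due to Ding and Yuan [4] and to Kornowski (see [5, Section 1.1]). For $L$-Lipschitz functions, [4] also gives a dimension-free method at radii above $L/\sqrt2$. From this line of work we take the idea of giving uninformative answers first and interpolating them afterwards. Here the interpolation has to respect three error levels and match the upper bound exactly.

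Section 2 fixes the hypotheses and defines the radii. Sections 3 and 4 describe the method, and Sections 5 and 6 analyze its inner and outer loop. Section 7 deals with unreliable values. Section 8 gives a stopping test and counts oracle calls. Section 9 contains the examples which prove optimality.

## 2 Preparation

Let $B$ be the closed Euclidean unit ball, $B(x,\delta)=x+\delta B$, and $\partial_{[r]}f(x)=\partial f(x)+rB$. Throughout, the oracle returns at $y$ a value $f_a(y)$ and a vector $g_a(y)$ such that

$$g_a(y)\in\partial_{[\varepsilon]}f(y),\qquad |E(y)|\le\bar\varepsilon,\qquad\text{where } E:=f_a-f .$$

The Goldstein subdifferential [6] is $\partial^\delta f(x)=\operatorname{co}\bigcup_{y\in B(x,\delta)}\partial f(y)$. These sets are compact and convex, and they decrease to $\partial f(x)$ as $\delta\downarrow0$.

We use two facts from [3]. The mean value theorem gives $f(x)-f(z)=h^\top(x-z)$ for a subgradient $h$ at some point of $[z,x]$. Secondly, if $\nabla f$ lies in a closed convex set $K$ almost everywhere on an open set, then $\partial f(x)\subset K$ for all $x$ in that set.

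As in [15, 16], $f$ is *$\varepsilon'$-convex* on an open convex set $U$ if

$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+\varepsilon't(1-t)\|x-y\|\qquad(x,y\in U,\ 0\le t\le1).$$

For a closed ball we mean that this holds on an open convex set containing it. The constants add up under sums, and a maximum of two $\varepsilon'$-convex functions is $\varepsilon'$-convex.

**Lemma 1.** *Let $U$ be open and convex.*

1. *If $f$ is $\varepsilon'$-convex on $U$, then*
$$g^\top(z-y)\le f(z)-f(y)+\varepsilon'\|z-y\|\qquad(y,z\in U,\ g\in\partial f(y)). \tag{4}$$
2. *If $\bigcup_{x\in U}\partial f(x)$ has diameter at most $\varepsilon'$, then $f$ is $\varepsilon'$-convex on $U$.*

*Proof.* 1) Put $d=z-y$. For $y'$ near $y$ and $0<t\le1$ we have $(f(y'+td)-f(y'))/t\le f(y'+d)-f(y')+\varepsilon'\|d\|$. The upper limit of the left side as $y'\to y$, $t\downarrow0$ is at least $g^\top d$.

2) Let $z=tx+(1-t)y$. The mean value theorem on $[x,z]$ and $[z,y]$ gives subgradients $h,h'$ with $f(z)-tf(x)-(1-t)f(y)=t(1-t)(h-h')^\top(y-x)$. □

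The hypothesis on the values concerns the inequality

$$E(y)-E(x)\le\varepsilon''\|y-x\|. \tag{5}$$

We say that *axiom* (V) *holds at $\bar x$* if for every $\eta>0$ there is a neighborhood $U$ of $\bar x$ with the following property: (5) holds with $\varepsilon''+\eta$ in place of $\varepsilon''$ whenever $x\in U$ is a serious iterate and $y\in U$ is one of its trial steps. This is axiom (1.42) of [16], in the form in which the proof of Theorem 2 there uses it. Exact values satisfy it with $\varepsilon''=0$.

For $\mu\in[0,1]$ and $\alpha\in[0,\pi/2]$ put

$$\Theta(\mu,\alpha)=\varepsilon\sqrt{\sin^2\alpha+(1-\mu)^2\cos^2\alpha}+\cos\alpha\,\big[\mu(\varepsilon'\sin\alpha+\varepsilon'')+(1-\mu)(\varepsilon+\varepsilon')\big],$$

and define

$$R_\mu=\max_\alpha\Theta(\mu,\alpha),\qquad R_*=\min_\mu R_\mu. \tag{6}$$

For $\mu=1$ this agrees with (3). We also allow $\varepsilon''=\infty$, meaning that (5) is not required, with the convention $0\cdot\infty=0$.

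**Lemma 2.** *We have $R_\mu\ge\varepsilon$ and $R_0=2\varepsilon+\varepsilon'$. If $\varepsilon''\le\varepsilon$, then $R_*=R_1$. If $\varepsilon''\ge2\varepsilon+\varepsilon'$, then $R_*=R_0$.*

*Proof.* The first two claims follow from $\Theta(\mu,\pi/2)=\varepsilon$ and $\Theta(0,\alpha)=\varepsilon+(\varepsilon+\varepsilon')\cos\alpha$. If $\varepsilon''\le\varepsilon$, then $\varepsilon+\varepsilon'\ge\varepsilon'\sin\alpha+\varepsilon''$, so $\Theta(\mu,\alpha)\ge\Theta(1,\alpha)$. The last claim follows from $\Theta(\mu,0)=(1-\mu)(2\varepsilon+\varepsilon')+\mu\varepsilon''$. □

*Remark 1.* Some special cases are compared below.

| Error levels | Radius (2) exceeds | $R_*$ |
|---|---|---|
| $\varepsilon=\varepsilon''=0<\varepsilon'$ | $\varepsilon'$ | $\varepsilon'/2$ |
| $\varepsilon=\varepsilon'>0$, $\varepsilon''=0$ | $3\varepsilon$ | $\frac{3\sqrt3}4\varepsilon$ |
| $\varepsilon=\varepsilon'=\varepsilon''>0$ | $4\varepsilon$ | $(\sqrt2+\frac12)\varepsilon$ |
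| $\varepsilon''=\infty$ | every bound | $2\varepsilon+\varepsilon'$ |

## 3 Elements of the algorithm

### 3.1 Local model

Let $x$ be the current serious iterate and $g_0=g_a(x)$. The exactness plane is $m_0(\cdot)=f_a(x)+g_0^\top(\cdot-x)$. The inner loop produces trial steps $y^1,y^2,\dots$, and each rejected step $y^k$, called a null step, contributes a cutting plane $m_k$.

The working model $\phi_k$ is a maximum of finitely many convex combinations of $m_0,\dots,m_{k-1}$, one of which is $m_0$ itself. We do not use the option in [16] of recycling planes from earlier inner loops. The second-order model is

$$\Phi_k(y)=\phi_k(y)+\tfrac12(y-x)^\top Q(y-x),$$

where $Q$ is symmetric, possibly indefinite, and fixed during the inner loop.

### 3.2 Cutting planes

Fix a weight $\mu\in[0,1]$. For a trial step $y\ne x$ with $g=g_a(y)$, we estimate the decrease from $x$ to $y$ by

$$\Delta=\mu\big(f_a(x)-f_a(y)\big)+(1-\mu)\big(g^\top(x-y)-(\varepsilon+\varepsilon')\|x-y\|\big). \tag{7}$$

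The basic choice is $\mu=1$, for which no error level enters. Write $\Delta_+=[\Delta]_+=\max\{\Delta,0\}$. The *tilted subgradient* and the cutting plane are

$$\widehat g=g-\frac{[g^\top(x-y)-\Delta_+]_+}{\|x-y\|^2}\,(x-y), \tag{8}$$

$$m(\cdot)=f_a(x)-[\Delta-g^\top(x-y)]_+-c\|x-y\|^2+\widehat g^\top(\cdot-x), \tag{9}$$

with a fixed $c>0$. For $\mu=1$, replacing $\widehat g$ by $g$ in (9) gives the down-shifted tangent of [16].

The vector $\widehat g$ is the projection of $g$ on the half-space $\{h:h^\top(x-y)\le\Delta_+\}$, which contains $0$. Moreover $\widehat g^\top(x-y)=\min\{g^\top(x-y),\Delta_+\}$. Distinguishing the cases $g^\top(x-y)\le\Delta$ and $g^\top(x-y)>\Delta$, we obtain

$$\|\widehat g\|\le\|g\|,\qquad m(x)\le f_a(x)-c\|x-y\|^2,\qquad m(y)\ge f_a(x)-\Delta_+-c\|x-y\|^2. \tag{10}$$

The next estimate is the source of all our radii. Its proof applies (4) at a third point, which the algorithm never visits.

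**Proposition 1.** *Let $0<\|y-x\|\le\delta$, and let $f$ be $\varepsilon'$-convex on $B(x,\delta)$. If $\mu>0$, assume (5). Then $\widehat g\in\partial^\delta f(x)+R_\mu B$.*

*Proof.* i) Fix a unit vector $u$ and put $\sigma=\min\{h^\top u:h\in\partial^\delta f(x)\}$. By the separation theorem it suffices to show $\widehat g^\top u\ge\sigma-R_\mu$.

Write $g=g'+b$ with $g'\in\partial f(y)$ and $\|b\|\le\varepsilon$, and put $\xi=g'^\top u-\sigma\ge0$. With $t=\|x-y\|$ and $p=(x-y)/t$ we have

$$\widehat g=g-\vartheta p,\qquad \vartheta=[g^\top p-\Delta_+/t]_+ .$$

If $\vartheta=0$ or $p^\top u\le0$, then $\widehat g^\top u\ge g^\top u\ge\sigma-\varepsilon\ge\sigma-R_\mu$. We may therefore assume that $0<\vartheta\le g^\top p-\Delta/t$ and that $p^\top u=\cos\alpha$ with $0\le\alpha<\pi/2$.

ii) Consider $z=x-t\cos\alpha\,u\in B(x,\delta)$. The mean value theorem gives

$$f(x)-f(z)\ge\sigma t\cos\alpha .$$

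The vector $z-y=t(p-\cos\alpha\,u)$ has norm $t\sin\alpha$, so (4) gives

$$f(z)-f(y)\ge t\,g'^\top(p-\cos\alpha\,u)-\varepsilon't\sin\alpha .$$

Adding the two inequalities, we find $(f(x)-f(y))/t\ge g'^\top p-\xi\cos\alpha-\varepsilon'\sin\alpha$. Together with (5) and (7) this yields

$$\vartheta\le g^\top p-\Delta/t\le\mu\big(b^\top p+\xi\cos\alpha+\varepsilon'\sin\alpha+\varepsilon''\big)+(1-\mu)(\varepsilon+\varepsilon').$$

iii) We insert this bound in $\widehat g^\top u-\sigma=\xi+b^\top u-\vartheta\cos\alpha$ and get

$$\widehat g^\top u-\sigma\ge(1-\mu\cos^2\alpha)\,\xi+b^\top(u-\mu\cos\alpha\,p)-\cos\alpha\,\big[\mu(\varepsilon'\sin\alpha+\varepsilon'')+(1-\mu)(\varepsilon+\varepsilon')\big].$$

The first term is non-negative, and $\|u-\mu\cos\alpha\,p\|^2=\sin^2\alpha+(1-\mu)^2\cos^2\alpha$. The right side is thus at least $-\Theta(\mu,\alpha)\ge-R_\mu$. □

For $y=y^k$ we denote the objects (7)–(9) by $\Delta_k$, $\widehat g_k$ and $m_k$.

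### 3.3 Tangent program

Given $\tau_k>0$ with $H_k:=Q+\tau_kI\succ0$, the trial step $y^k=x+d_k$ solves

$$\min_{y\in\mathbb R^n}\ \Phi_k(y)+\tfrac{\tau_k}2\|y-x\|^2 . \tag{11}$$

Optimality means $g_k^*:=-H_kd_k\in\partial\phi_k(y^k)$. Hence a convex combination of the pieces of $\phi_k$ active at $y^k$ has the form

$$m_k^*(\cdot)=f_a(x)-e_k+g_k^{*\top}(\cdot-x).$$

This is the aggregate plane. It satisfies $m_k^*(y^k)=\phi_k(y^k)$, and $e_k\ge0$ by (10).

We write the optimal value of (11) as $f_a(x)-v_k$, and the predicted decrease as $\pi_k=f_a(x)-\Phi_k(y^k)$. Then

$$v_k=e_k+\tfrac12d_k^\top H_kd_k,\qquad \pi_k=v_k+\tfrac{\tau_k}2\|d_k\|^2. \tag{12}$$

Since $\phi_k(x)=f_a(x)$, the inequality $v_k>0$ implies $y^k\ne x$.

### 3.4 Acceptance and proximity control

As in [16], two quotients steer the inner loop:

$$\rho_k=\frac{\Delta_k}{\pi_k},\qquad \widetilde\rho_k=\frac{f_a(x)-m_k(y^k)-\frac12d_k^\top Qd_k}{\pi_k}.$$

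The first decides whether $y^k$ is accepted. The second is close to $1$ when the new plane hardly changes the model at $y^k$, and in that case $\tau_k$ is doubled.

## 4 Algorithm

**Algorithm 1.** Bundle method with tilted tangents for (1).

*Parameters:* $0<\gamma<\widetilde\gamma<1$, $c>0$, $\zeta>0$, $q\ge0$, $T\ge q+\zeta$, $\mu\in[0,1]$, $\mathrm{tol}\ge0$.

1. **Start.** Choose $x^1$, call the oracle there, and put $j=1$.
2. **Start inner loop.** Put $x=x^j$, $k=1$ and $\phi_1=m_0$. Choose $Q$ with $-qI\preceq Q\preceq qI$, and $\tau_1\in[\zeta,T]$ with $Q+\tau_1I\succeq\zeta I$.
3. **Trial step.** Solve (11). If $v_k\le\mathrm{tol}$, stop and return $x$. Otherwise call the oracle at $y^k$.
4. **Serious step.** If $\rho_k\ge\gamma$, put $x^{j+1}=y^k$, keep the oracle's answer, increase $j$, and go to step 2.
5. **Null step.** Form $m_k$. Put $\tau_{k+1}=2\tau_k$ if $\widetilde\rho_k\ge\widetilde\gamma$, and $\tau_{k+1}=\tau_k$ otherwise.
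6. **Model update.** Choose a working model $\phi_{k+1}\ge\max\{m_0,m_k,m_k^*\}$, increase $k$, and go to step 3.

Three planes suffice in step 6. In step 2 one may use the memory rule of [16], subject to the stated bounds.

## 5 Analysis of the inner loop

We fix a serious iterate $x$. Note that $H_k\succeq\zeta I$ for all $k$.

**Lemma 3.** *For every $k$,*

$$\|d_k\|\le\frac{\|g_0\|}\zeta,\qquad v_k\le\frac{\|g_0\|^2}{2\zeta},\qquad \tau_k\le\bar\tau:=\max\Big\{T,\frac{2(2c+q)}{\widetilde\gamma-\gamma}\Big\}.$$

*Proof.* i) From $m_k^*(y^k)\ge m_0(y^k)$ we get $e_k+d_k^\top H_kd_k\le\|g_0\|\|d_k\|$. This gives the first bound. It also gives $v_k\le\|g_0\|\|d_k\|-\frac\zeta2\|d_k\|^2$, and hence the second.

ii) At a null step $[\Delta_k]_+<\gamma\pi_k$. By (10) and (12),

$$\widetilde\rho_k<\gamma+\frac{(c+q/2)\|d_k\|^2}{\pi_k}\le\gamma+\frac{2c+q}{\tau_k}.$$

So $\tau_k$ can be doubled only when $\tau_k<(2c+q)/(\widetilde\gamma-\gamma)$. □

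Let $G>0$ bound the norms of the oracle's subgradients on $B(x,\|g_0\|/\zeta)$. By (10) and Lemma 3, it bounds the slopes of all planes in the inner loop. Put

$$A=\frac{8G^2}{(1-\widetilde\gamma)^2\zeta},\qquad C_0=A\Big(1+\log_2\frac{\bar\tau}\zeta\Big).$$

**Lemma 4.** *For every $v>0$, at most $C_0/v$ indices $k$ satisfy $v_k>v$. In particular, $v_k\to0$ if the inner loop is infinite.*

*Proof.* i) Let $y^k$ be a null step with $\tau_{k+1}=\tau_k$. Then

$$m_k(y^k)-m_k^*(y^k)=(1-\widetilde\rho_k)\pi_k\ge(1-\widetilde\gamma)v_k .$$

The quadratic $m_k^*(y)+\frac12(y-x)^\top H_k(y-x)$ attains its minimum $f_a(x)-v_k$ at $y^k$. For $\lambda\in[0,1]$ we have $\phi_{k+1}\ge m_k^*+\lambda(m_k-m_k^*)$. The objective of the next tangent program at $y^k+h$ is therefore at least

$$f_a(x)-v_k+\tfrac\zeta2\|h\|^2+\lambda(1-\widetilde\gamma)v_k-2\lambda G\|h\|.$$

Minimizing over $h$ gives $v_{k+1}\le v_k-\lambda(1-\widetilde\gamma)v_k+2\lambda^2G^2/\zeta$. The choice $\lambda=(1-\widetilde\gamma)\zeta v_k/(4G^2)$ lies in $[0,1]$ by Lemma 3, and it gives

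$$v_{k+1}\le v_k-v_k^2/A .$$

ii) It follows that $1/v_{k+1}\ge1/v_k+1/A$ unless $v_{k+1}=0$. Since always $v_k\le A$, the $i$-th index of a stretch with constant $\tau_k$ satisfies $v_k\le A/i$. By Lemma 3 there are at most $1+\log_2(\bar\tau/\zeta)$ such stretches. □

**Lemma 5.** *Let $f$ be $\varepsilon'$-convex on $B(x,\delta)$. If $\mu>0$, assume (5) for all null steps in this ball. Then for every $k$,*

$$\operatorname{dist}\big(0,\partial^\delta f(x)\big)\le R_\mu+\sqrt{2(q+\bar\tau)v_k}+\frac{2Gv_k}{c\delta^2}. \tag{13}$$

*Proof.* Write $m_k^*=\sum_{i<k}\lambda_im_i$ as a convex combination, and put $y^0=x$, $\widehat g_0=g_0$. Then $g_k^*=\sum\lambda_i\widehat g_i$. By (10) and (12),

$$c\sum_i\lambda_i\|y^i-x\|^2\le e_k\le v_k .$$

The indices with $\|y^i-x\|>\delta$ thus have total weight at most $v_k/(c\delta^2)$. Replace their slopes by $g_0$. This changes $g_k^*$ by at most $2Gv_k/(c\delta^2)$. The resulting vector lies in $\partial^\delta f(x)+R_\mu B$, by Proposition 1 and because $R_\mu\ge\varepsilon$. Finally,

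$$\|g_k^*\|^2\le(q+\bar\tau)\,d_k^\top H_kd_k\le2(q+\bar\tau)v_k .\qquad\square$$

## 6 Convergence of the outer loop

In this section and the next we take $\mathrm{tol}=0$. If there are only finitely many serious iterates, the last one counts as their accumulation point. We put

$$\Omega'=\{x:f(x)\le f(x^1)+2\bar\varepsilon\}.$$

**Theorem 1.** *Assume that $\Omega'$ is bounded, and run Algorithm 1 with $\mu=1$. Then the serious iterates stay in $\Omega'$. Let $\bar x$ be an accumulation point such that $f$ is $\varepsilon'$-convex near $\bar x$ and axiom* (V) *holds at $\bar x$. Then*

$$0\in\partial_{[R_1]}f(\bar x),$$

*where $R_1$ is given by (3).*

*Proof.* i) Let $v^j$ be the value of $v_k$ at the step which produces $x^{j+1}$. Acceptance and (12) give

$$f_a(x^j)-f_a(x^{j+1})\ge\gamma v^j. \tag{14}$$

Hence $f_a(x^j)\le f_a(x^1)$, and so $x^j\in\Omega'$. This set is compact. By Lemma 3 all trial steps lie in a bounded set, and one constant $G$ serves for all inner loops.

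ii) There is a sequence of pairs $(j,k)$, possibly with repetitions, along which $x^j\to\bar x$ and the value $v_k$ of the $j$-th inner loop tends to $0$. Indeed, if there are infinitely many serious steps, then $\sum_jv^j<\infty$ by (14), because $f_a$ is bounded below on $\Omega'$. Otherwise the last inner loop either stops with $v_k=0$, or is infinite, and then Lemma 4 applies.

iii) Fix $\eta>0$, and let $R_1^\eta$ be the radius (3) with $\varepsilon''+\eta$ in place of $\varepsilon''$. Take $\delta>0$ so small that $f$ is $\varepsilon'$-convex on $B(\bar x,2\delta)$ and this ball lies in the neighborhood given by (V).

Once $\|x^j-\bar x\|\le\delta$, Lemma 5 applies at $x^j$ with $\varepsilon''+\eta$, and $\partial^\delta f(x^j)\subset\partial^{2\delta}f(\bar x)$. Passing to the limit in (13) along the sequence from ii), we obtain

$$\operatorname{dist}\big(0,\partial^{2\delta}f(\bar x)\big)\le R_1^\eta .$$

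Now let $\delta\downarrow0$, and then $\eta\downarrow0$. □

**Corollary 1.** *Let $\Omega'$ be bounded and $\mu=1$, and let* (V) *hold at the accumulation point $\bar x$. If $f$ is lower $C^1$, then*

$$\operatorname{dist}(0,\partial f(\bar x))\le\sqrt{\varepsilon^2+\varepsilon''^2}.$$

*For an arbitrary locally Lipschitz $f$, the radius (3) is valid with $\varepsilon'=\operatorname{diam}\partial f(\bar x)$.*

*Proof.* A lower $C^1$ function is $\varepsilon'$-convex near $\bar x$ for every $\varepsilon'>0$, see [16, Section 1.5]. By Lemma 1 and upper semicontinuity of $\partial f$, any locally Lipschitz $f$ is $\varepsilon'$-convex near $\bar x$ for every $\varepsilon'>\operatorname{diam}\partial f(\bar x)$. Both claims follow because $R_1$ is continuous in $\varepsilon'$. □

*Remark 2.* For lower $C^1$ functions with exact values the radius is $\varepsilon$. In [16, Corollary 1] it is $(1+(\widetilde\gamma-\gamma)^{-1})\varepsilon$, where the factor exceeds $2$.

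## 7 Extension to unreliable values

When $\varepsilon''$ is large, it pays to choose $\mu<1$. The values $f_a(x^j)$ then need not decrease. Their role passes to the function

$$F=\mu f_a+(1-\mu)f,$$

which the algorithm never evaluates. Suppose that $f$ is $\varepsilon'$-convex on a ball containing $x$ and $y$. By (4),

$$f(x)-f(y)\ge g_a(y)^\top(x-y)-(\varepsilon+\varepsilon')\|x-y\|,$$

and therefore

$$F(x)-F(y)\ge\Delta. \tag{15}$$

**Theorem 2.** *Assume that $\Omega'$ is bounded and that, for some $\varrho>0$, $f$ is $\varepsilon'$-convex on $B(x,\varrho)$ for every $x\in\Omega'$. Let $G_0$ bound the norms of the oracle's subgradients on $\Omega'$. Run Algorithm 1 with $\mu\in[0,1)$ and $\zeta\ge G_0/\varrho$, using the value $\varepsilon+\varepsilon'$ in (7). Then the serious iterates stay in $\Omega'$, and every accumulation point $\bar x$ has the following properties.*

1. *If $\mu=0$, then $0\in\partial_{[2\varepsilon+\varepsilon']}f(\bar x)$. Axiom* (V) *is not needed.*
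2. *If $\mu>0$ and* (V) *holds at $\bar x$, then $0\in\partial_{[R_\mu]}f(\bar x)$.*

*Proof.* Suppose $x^j\in\Omega'$. By Lemma 3 its trial steps lie in $B(x^j,\varrho)$. If one of them is accepted, (15) gives

$$F(x^j)-F(x^{j+1})\ge\gamma v^j. \tag{16}$$

Since $|F-f|\le\bar\varepsilon$, induction shows that all serious iterates lie in $\Omega'$ and that (16) holds at every serious step. In particular $\bar x\in\Omega'$, so $f$ is $\varepsilon'$-convex near $\bar x$, and one constant $G$ serves for all inner loops.

Part ii) of the proof of Theorem 1 now applies with (16) in place of (14). Part iii) applies with $R_\mu$ in place of $R_1$, because Lemma 5 holds for every $\mu$. For $\mu=0$ that lemma does not use (5). □

*Remark 3.* For $\mu=0$ the number $f_a(x)$ is only an additive constant in the models, so no function values have to be computed. If $f$ is $\varepsilon'$-convex on $\mathbb R^n$, every $\zeta>0$ is admissible.

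## 8 Stopping

Estimate (13) justifies the test $v_k\le\mathrm{tol}$. To count oracle calls, fix $\varepsilon,\varepsilon',\bar\varepsilon\ge0$, $\varepsilon''\in[0,\infty]$ and $\delta,L,D>0$. Let $\mathcal P_n$ be the class of functions $f$ on $\mathbb R^n$, with oracles as in Section 2, such that:

- $f$ is $L$-Lipschitz, has bounded level sets, and satisfies $f(0)-\inf f\le D$;
- $f$ is $\varepsilon'$-convex on every ball of radius $\delta$;
- (5) holds for all $x,y$, which is no restriction if $\varepsilon''=\infty$.

A method *attains the radius $r$* on $\mathcal P_n$ if for every member of the class it returns a point $z$ with $\operatorname{dist}(0,\partial^\delta f(z))\le r$.

**Theorem 3.** *Let $G=L+\varepsilon$ and $0<\kappa\le G$. Run Algorithm 1 from $x^1=0$ with*

$$q=0,\quad\gamma=\tfrac14,\quad\widetilde\gamma=\tfrac34,\quad c=\zeta=T=\frac G\delta,\quad \mathrm{tol}=\frac{\delta\kappa^2}{64G}.$$

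*Then it attains the radius $R_\mu+\kappa$ on $\mathcal P_n$ with at most*

$$1+2^{15}\,\frac{G^2}{\kappa^2}\Big(1+\frac{256\,G(D+2\bar\varepsilon)}{\delta\kappa^2}\Big)$$

*oracle calls. In particular, every radius $r>R_*$ is attained with a number of calls independent of $n$.*

*Proof.* Here $\bar\tau=8G/\delta$ and $C_0=512G\delta$. All steps have length at most $\delta$, so (16) holds. There are thus at most $4(D+2\bar\varepsilon)/\mathrm{tol}$ serious steps. By Lemma 4, each inner loop makes at most $C_0/\mathrm{tol}=2^{15}G^2/\kappa^2$ calls.

At termination the last two terms in (13) are at most $\kappa/2$ and $\kappa^2/(32G)\le\kappa/2$. For the final claim, choose $\mu$ with $R_\mu=R_*$. □

## 9 Worst-case examples

Our examples use small bumps, which change the gradient at one point and leave the value there unchanged. Given a center $s$, a slope $w$, a radius $\sigma>0$ and a slack $\nu>0$, put

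$$\psi(x)=\min\Big\{1,\Big[2-\frac{2\|x-s\|}\sigma\Big]_+\Big\}\;P\big(w^\top(x-s)\big),$$

where $P$ is the projection of $\mathbb R$ on $[-\nu\sigma/2,\nu\sigma/2]$. This function is Lipschitz, vanishes outside $B(s,\sigma)$, and equals $w^\top(x-s)$ near $s$. By the product rule,

$$|\psi|\le\nu\sigma/2,\qquad\nabla\psi\in[0,w]+\nu B\quad\text{almost everywhere}. \tag{17}$$

We first show that the constant in Theorem 1 is sharp already in the plane.

**Proposition 2.** *Let $\varepsilon,\varepsilon',\varepsilon''\ge0$ be finite and $0\le r<R_1$. There are an $\varepsilon'$-convex function $f$ on $\mathbb R^2$ with bounded level sets, and an oracle with $\bar\varepsilon=1$ satisfying (5) everywhere, such that $\operatorname{dist}(0,\partial f(0))>r$ and the following holds. A method which starts at $0$, takes its trial steps in the span of the subgradients received, and moves only when $f_a$ decreases, never leaves $0$. This applies to Algorithm 1 with $\mu=1$ and $Q=0$.*

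*Proof.* i) Let $\alpha$ attain the maximum in (3), and let $u=(\cos\alpha,\sin\alpha)$. Choose $\lambda\in(0,1)$ and $\nu>0$ such that $\lambda R_1-\nu>r$ and, if $\varepsilon'>0$, such that $\lambda\varepsilon'+2\nu\le\varepsilon'$. Put

$$g=\lambda(\varepsilon''+\varepsilon'\sin\alpha,\ \varepsilon),\qquad\bar g=\lambda(\varepsilon'',\ \varepsilon+\varepsilon'\cos\alpha).$$

Then $g^\top u=\bar g^\top u=\lambda R_1$ and $\|g-\bar g\|=\lambda\varepsilon'$.

Let $\Psi$ be the sum of the bumps with slope $g-\bar g$, slack $\nu$, centers $2^{-k}(i,1)$ and radii $2^{-k-2}$, for $i\in\mathbb Z$ and $k\ge1$. Their supports are disjoint and lie in the open upper half-plane. The partial sums have a common Lipschitz constant, so $\Psi$ is Lipschitz. Off the first axis the sum is locally finite, so $\nabla\Psi\in[0,g-\bar g]+\nu B$ almost everywhere. If $\varepsilon'=0$, then $\Psi=0$. By Lemma 1,

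$$f(x)=\max\{\bar g^\top x,-1\}+\Psi(x)+\|x\|^2$$

is $\varepsilon'$-convex. Moreover $\partial f(0)\subset[\bar g,g]+\nu B$, so $\operatorname{dist}(0,\partial f(0))\ge\lambda R_1-\nu>r$.

ii) Let $x$ lie on the first axis. If $\bar g^\top x>-1$, approaching $x$ through centers of bumps shows that $g+2x\in\partial f(x)$. We may then put $g_a(x)=(g_1,0)+2x$. If $\bar g^\top x<-1$, approaching $x$ from the lower half-plane shows that $2x\in\partial f(x)$. By closedness this also holds if $\bar g^\top x=-1$. In these two cases we put $g_a(x)=2x$. Off the axis the oracle returns exact subgradients. The trial steps thus never leave the axis.

Finally, let $-E(x)$ be the projection of $\bar g_1x_1$ on $[-1,0]$. Then $|E|\le1$ and (5) holds. On the axis we have $f_a(x)=[\bar g_1x_1]_++x_1^2\ge f_a(0)$. □

To deal with arbitrary deterministic methods we need the vectors which are dual to (6).

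**Lemma 6.** *Let $\varepsilon''<\infty$. There are $a\in\mathbb R$ and $g,\bar g,u\in\mathbb R^2$ with $\|u\|=1$ such that*

$$|a|\le\varepsilon+\varepsilon',\quad\|g-(a,0)\|\le\varepsilon,\quad\|g-\bar g\|\le\varepsilon',\quad|\bar g_1|\le\varepsilon'',\quad g^\top u=\bar g^\top u\ge R_*.$$

*Proof.* We use twice the minimax theorem for continuous convex-concave functions on compact convex sets [18]. The function $\Theta$ is convex in $\mu$. In the variable $t=\cos^2\alpha$ it is a non-negative combination of $\sqrt{1-\mu(2-\mu)t}$, $\sqrt{t(1-t)}$ and $\sqrt t$, and hence concave. So there is an $\alpha$ with $\Theta(\mu,\alpha)\ge R_*$ for all $\mu$.

Put $u=(\cos\alpha,\sin\alpha)$. Then $\Theta(\mu,\alpha)$ is the maximum of

$$b^\top u+\cos\alpha\,\big[\mu(\varepsilon'\sin\alpha+\varepsilon''-b_1)+(1-\mu)(\varepsilon+\varepsilon')\big]$$

over $b\in\mathbb R^2_+$ with $\|b\|\le\varepsilon$. This expression is affine in $b$ and affine in $\mu$. Hence one such $b$ makes it at least $R_*$ for all $\mu$. In other words,

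$$b^\top u+a\cos\alpha\ge R_*,\qquad\text{where } a:=\min\{\varepsilon'\sin\alpha+\varepsilon''-b_1,\ \varepsilon+\varepsilon'\}\in[-\varepsilon,\varepsilon+\varepsilon'].$$

Take $g=(a,0)+b$ and $\bar g=g+\varepsilon'(-\sin\alpha,\cos\alpha)$. Then

$$\bar g_1=\min\{\varepsilon'',\ \varepsilon+\varepsilon'(1-\sin\alpha)+b_1\}\in[0,\varepsilon''],$$

and the other properties are immediate. □

By a deterministic method we mean any rule which chooses its queries and its output as functions of the previous answers. It may know all parameters of $\mathcal P_n$.

**Theorem 4.** *Let $\varepsilon\ge0$, $\varepsilon'>0$, $\varepsilon''\in[0,\infty]$ and $0\le r<R_*$. There are $C_1,C_2>0$, depending only on $\varepsilon,\varepsilon',\varepsilon'',r$, with the following property. Suppose that*

$$n\ge2,\qquad L\ge2\varepsilon+3\varepsilon',\qquad D\ge C_1\delta,\qquad\bar\varepsilon\ge C_1\delta .$$

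*Then every deterministic method which attains the radius $r$ on $\mathcal P_n$ needs more than $\exp(C_2(n-1))-2$ oracle calls in the worst case.*

*If $\varepsilon''=0$, this remains true when the values are exact and $f$ is required to be $\varepsilon'$-convex on all of $\mathbb R^n$.*

*Proof.* i) We first fix the constants. If $\varepsilon''=\infty$, we replace it by $2\varepsilon+\varepsilon'$. This shrinks the class and, by Lemma 2, preserves $R_*$. Put $\Lambda=2\varepsilon+2\varepsilon'$. Choose $\lambda\in(r/R_*,1)$, and then $\eta\in(0,\frac12]$ so small that $\nu:=\eta\Lambda$ satisfies

$$\lambda\varepsilon'+14\nu\le\varepsilon',\qquad\lambda R_*-7\nu>r. \tag{18}$$

Let $W=2\Lambda\delta/\eta$, $C_1=6\Lambda/\eta$ and $C_2=\eta^2/4$.

Take $a,g,\bar g,u$ from Lemma 6 and multiply $a,g,\bar g$ by $\lambda$, keeping their names. Put $g^\circ=\frac{\varepsilon'}{\varepsilon+\varepsilon'}(a,0)$, so that $\|g^\circ\|\le\lambda\varepsilon'$ and $\|g^\circ-(a,0)\|\le\varepsilon$. For $\theta\in[0,1]$ define

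$$g(\theta)=\theta g+(1-\theta)g^\circ,\qquad w(\theta)=g(\theta)-\theta\bar g,\qquad I(\theta)=[\theta\bar g,\ g(\theta)].$$

By convexity of the norm,

$$\|g(\theta)-(a,0)\|\le\varepsilon,\qquad\|w(\theta)\|\le\lambda\varepsilon',\qquad I(\theta)\subset\Lambda B. \tag{19}$$

The vector $w(\theta)$ and both endpoints of $I(\theta)$ are $\Lambda$-Lipschitz in $\theta$.

ii) Suppose that a method makes at most $N$ calls on every instance, where $N+2\le\exp(C_2(n-1))$. Let $e$ be the first coordinate vector of $\mathbb R^n$. We answer every query with the value $0$ and the subgradient $ae$, and we call the output $z$. Should the method ask for call number $N+1$, we interrupt it and put $z=0$. We shall construct an instance consistent with the answers given, so this interruption cannot in fact occur.

Let $S$ consist of $0$, $z$ and the answered queries. There is a unit vector $v\perp e$ with

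$$|v^\top(s-s')|\le\eta\|s-s'\|\qquad(s,s'\in S). \tag{20}$$

To see this, take $v=(0,\pm1,\dots,\pm1)/\sqrt{n-1}$ with independent fair signs. By Hoeffding's inequality [7], a given pair violates (20) with probability at most $2\exp(-\eta^2(n-1)/2)\le2(N+2)^{-2}$. There are fewer than $(N+2)^2/2$ pairs.

From now on we identify $(t_1,t_2)\in\mathbb R^2$ with $t_1e+t_2v$.

iii) We construct $f$. Choose $\sigma\in(0,\delta]$ such that distinct points of $S$ are at least $4\sigma$ apart. The function

$$\omega(x)=\min_{s\in S}\big\{v^\top(s-z)+2\eta[\|x-s\|-\sigma]_+\big\}$$

is $2\eta$-Lipschitz. On $B(s,\sigma)$ it has the constant value $v^\top(s-z)$. Indeed, on this ball the term belonging to $s'\ne s$ is at least $v^\top(s'-z)+\eta\|s-s'\|$, and (20) applies. Put

$$\ell(x)=\bar g^\top(x-z)-\bar g_2\,\omega(x).$$

Then $\nabla\ell\in\bar g+2\nu B$ almost everywhere, and $\ell$ is $2\Lambda$-Lipschitz. For $s\in S$ we have

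$$\ell(s)=\bar g_1e^\top(s-z),\qquad\nabla\ell=\bar g\ \text{ near } s. \tag{21}$$

Let $\chi(t)=W\tanh(t/W)$ and $\theta(x)=\chi'(\ell(x))\in(0,1]$. Since $|\chi''|\le1/W$, the function $\theta$ is $(\eta/\delta)$-Lipschitz. Also $\theta(z)=1$.

Let $\psi_s$ be the bump with center $s$, slope $w(\theta(s))$, radius $\sigma$ and slack $\nu$. These bumps have disjoint supports. With $M>\max_{s\in S}\|s\|$, define

$$f(x)=\chi(\ell(x))+\sum_{s\in S}\psi_s(x)+\nu[\|x\|-M]_+,\qquad f_a(x)=f(x)-\chi\big(\bar g_1e^\top(x-z)\big).$$

iv) We check the oracle. The error $f_a-f$ is $\varepsilon''$-Lipschitz and bounded by $W\le\bar\varepsilon$. By (21), $f_a=0$ on $S$. Near $s\in S$ the function $f$ is smooth, with

$$\nabla f(s)=\theta(s)\bar g+w(\theta(s))=g(\theta(s)).$$

By (19), $g_a(s)=ae$ is an admissible answer. Outside $S$ the oracle returns exact subgradients.

v) We check that the instance belongs to $\mathcal P_n$. For $x\in B(s,\sigma)$ we have $\|w(\theta(s))-w(\theta(x))\|\le\nu$. Together with (17), this shows that almost everywhere the three terms of $f$ have gradients in

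$$\theta(x)\bar g+2\nu B,\qquad[0,w(\theta(x))]+2\nu B,\qquad\nu B,$$

respectively. Hence $\nabla f(x)\in I(\theta(x))+5\nu B$ almost everywhere, and $f$ is Lipschitz with constant $\Lambda+5\nu\le L$. Its level sets are bounded, and $f(0)-\inf f\le2W+\nu\sigma\le3W\le D$.

On the open ball of radius $2\delta$ around any point $x_0$, the function $\theta$ differs from $\theta(x_0)$ by at most $2\eta$. Therefore

$$\partial f(x)\subset I(\theta(x_0))+7\nu B\qquad(\|x-x_0\|<2\delta). \tag{22}$$

By (18) and (19), the set on the right has diameter at most $\varepsilon'$. Lemma 1 shows that $f$ is $\varepsilon'$-convex on $B(x_0,\delta)$.

vi) On this instance the method returns $z$. Apply (22) with $x_0=z$, where $I(\theta(z))=[\bar g,g]$. Every $h\in\partial^\delta f(z)$ satisfies

$$h^\top u\ge\lambda R_*-7\nu>r .$$

So the method does not attain the radius $r$.

vii) Finally, let $\varepsilon''=0$. Then $\bar g_1=0$, so $\ell=0$ on $S$ and all bumps have slope $g-\bar g$. Replace the first term of $f$ by $\max\{\ell,-W\}$, and put $f_a=f$. Values and gradients on $S$ are unchanged.

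By Lemma 1, the new first term is $4\nu$-convex on $\mathbb R^n$, and the sum of the bumps is $(\lambda\varepsilon'+2\nu)$-convex. The last term is convex. Thus $f$ is $\varepsilon'$-convex on $\mathbb R^n$ by (18).

Almost everywhere $\nabla f$ lies in $[\bar g,g]+4\nu B$ or in $[0,g-\bar g]+2\nu B$, so $f$ is $L$-Lipschitz. Its level sets are bounded, and $f(0)-\inf f\le W+\nu\sigma\le D$ because $0\in S$. For $\|x-z\|<2\delta$ we have $\ell(x)>-4\Lambda\delta\ge-W$, and so $\partial f(x)\subset[\bar g,g]+4\nu B$. The argument in vi) applies again. □

*Remark 4.* Theorem 4 makes no statement about randomized methods, or about the case $\varepsilon'=0$. For $\varepsilon''>0$ its examples are only shown to be $\varepsilon'$-convex on balls of radius $\delta$, which is the hypothesis used in Theorem 3.

## References

1. Berahas, A.S., Curtis, F.E., Zebiane, L.: Gradient sampling for noisy nonsmooth nonconvex optimization. arXiv:2604.00278 (2026).
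2. Bolte, J., Le, T., Moulines, E., Pauwels, E.: Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517 (2024).
3. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley (1983).
4. Ding, Y., Yuan, Y.: Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082 (2026).
5. Ding, Y., Yuan, Y.: Deterministic oracle complexity for Goldstein stationarity in nonsmooth nonconvex optimization with constraints. arXiv:2611.06739 (2026).
6. Goldstein, A.A.: Optimization of Lipschitz continuous functions. Math. Programming **13**, 14–22 (1977).
7. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. **58**, 13–30 (1963).
8. Hare, W., Planiden, C.: Computing proximal points of convex functions with inexact subgradients. arXiv:1611.00724 (2016).
9. Hare, W., Sagastizábal, C., Solodov, M.: A proximal bundle method for nonsmooth nonconvex functions with inexact information. Comput. Optim. Appl. **63**, 1–28 (2016).
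10. Hertlein, L., Ulbrich, M.: An inexact bundle algorithm for nonconvex nonsmooth minimization in Hilbert space. SIAM J. Control Optim. **57**, 3137–3165 (2019).
11. Jordan, M.I., Kornowski, G., Lin, T., Shamir, O., Zampetakis, M.: Deterministic nonsmooth nonconvex optimization. arXiv:2302.08300 (2023).
12. Kiwiel, K.C.: Efficiency of proximal bundle methods. J. Optim. Theory Appl. **104**, 589–603 (2000).
13. Kiwiel, K.C.: A proximal bundle method with approximate subgradient linearizations. SIAM J. Optim. **16**, 1007–1023 (2006).
14. Kong, S., Lewis, A.S.: The cost of nonconvexity in deterministic nonsmooth optimization. arXiv:2210.00652 (2022).
15. Luc, D.T., Van Ngai, H., Théra, M.: On ε-monotonicity and ε-convexity. Chapman & Hall/CRC Research Notes in Mathematics **410**, 82–100 (2000).
16. Noll, D.: Bundle method for non-convex minimization with inexact subgradients and function values. In: Computational and Analytical Mathematics, Springer Proc. Math. Stat. **50**, 555–592 (2013).
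17. de Oliveira, W., Sagastizábal, C., Lemaréchal, C.: Convex proximal bundle methods in depth: a unified analysis for inexact oracles. Math. Programming **148**, 241–277 (2014).
18. Sion, M.: On general minimax theorems. Pacific J. Math. **8**, 171–176 (1958).
19. Tian, L., So, A.M.-C.: No dimension-free deterministic algorithm computes approximate stationarities of Lipschitzians. arXiv:2210.06907 (2022).
20. Schramm, H., Zowe, J.: A version of the bundle idea for minimizing a nonsmooth function: conceptual idea, convergence analysis, numerical results. SIAM J. Optim. **2**, 121–152 (1992). (An early source of the down-shift used in [16] and in (9).)
21. Zhang, J., Lin, H., Jegelka, S., Sra, S., Jadbabaie, A.: Complexity of finding stationary points of nonconvex nonsmooth functions. Proc. 37th International Conference on Machine Learning (2020).
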